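# Head-to-Head No Free Lunch Theorems for the Best Value Found

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that when two search algorithms with the same budget are run on the same cost function and judged by the best value found, neither can win much more often than it loses. If the values of the function are independent and identically distributed, the odds of a win against a loss are at most 4 to 1. Under any exchangeable prior they are at most 150 to 1. These bounds hold for all finite search spaces, finite sets of values and budgets, and for stochastic as well as deterministic algorithms.

Wins by a wide margin can be far more one-sided. For the uniform prior on functions with values in $\{1,\dots,q\}$, a budget $m\ge2$, and a space of at least $2m$ points, the largest odds of winning rather than losing by at least an integer $\delta\in[1,q-1]$ are
$$1+(\delta-1)\left[1-(1-1/q)^{m-1}\right],$$
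up to an additive error between $-1$ and $6$.

Finally, we confirm the suggestion of Wolpert and Macready that the best value admits no head-to-head minimax distinctions between deterministic algorithms. Given at least three values and $m+2$ points, multiples of the maximum and of the minimum are the only nonnegative combinations of order statistics with this property.

## 1 Introduction

A common way to compare two search algorithms is to give them the same problems and the same number of evaluations, and to count the problems on which each finds the better solution. The no free lunch (NFL) theorem of Wolpert and Macready [7, 8] does not determine the outcome of such a contest. It says that on a uniformly random cost function the two performances have the same distribution. The count of wins depends on their joint distribution.

Equal marginals leave a great deal of room. Suppose performance takes the values $1,\dots,q$. Start from a joint distribution concentrated on ties, and move a little mass, in equal amounts, onto the pairs $(2,1),(3,2),\dots,(q,q-1),(1,q)$. The marginals are unchanged. Yet the first player now wins $q-1$ times as often as the second, and only the second ever wins by two or more.

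Can search algorithms behave like this? Wolpert and Macready take up the question in Section 4 of [7]. They prove that the joint distribution is symmetric if the algorithms never visit a common point. They also give two overlapping algorithms and a specially designed performance measure for which one algorithm achieves a margin of victory that the other never does. They call this a *head-to-head minimax distinction*. They leave open how large the asymmetry can be and which measures permit it, and they suggest that the best value found may permit no such distinctions.

For the best value we determine how much of their symmetry theorem survives when overlap is allowed. Exact symmetry fails, but the ratio of wins to losses is bounded by an absolute constant. So for large $q$ the joint distribution above cannot come from any pair of algorithms. Under the uniform prior we find the largest ratio at every margin to within an additive constant.

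Section 2 sets up the problem and proves the constant bound. Section 3 treats margins and constructs nearly extremal algorithms. Section 4 settles the question about minimax distinctions for deterministic algorithms, and shows that the conclusion fails for the mean, the median and other weighted order statistics. Section 5 discusses what remains open. A reader interested only in the uniform prior can skip Appendix A, and the theorems of Section 4 can be read directly after the definitions.

Much of the later work on NFL concerns the priors for which it holds. Schumacher, Vose and Whitley [5] showed that it holds on a set of functions exactly when the set is closed under permutations of the search space. Igel and Toussaint [3] showed that it holds for a prior, for all budgets and performance measures, exactly when the prior is exchangeable, meaning invariant under those permutations. These are statements about marginals. Our constant bound is a statement about joint distributions that holds for the same class of priors.

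Direct comparisons have also been studied. Corne and Knowles [1] observed that comparative measures for multiobjective search can escape NFL. Immorlica et al. [4] bound how often standard algorithms for ranking, hiring and compression can be beaten by an opponent. In their ranking duel, a cyclic shift of a search order finds a single hidden target sooner in every case but one, so no constant bound like ours holds for the time taken to reach a target. Wolpert's 2020 survey [6] still lists head-to-head behavior among the subjects for future research. We know of no earlier bound on the odds for the best value of overlapping algorithms beyond what the marginals imply.

## 2 A head-to-head theorem for search

Let $\mathcal X$ be a set of $n$ points, let $\mathcal Y$ be a finite set of real numbers, and let $f:\mathcal X\to\mathcal Y$ be drawn from a prior $P$. We take larger values to be better. Minimization is covered by changing signs.

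As in [7], a deterministic algorithm chooses an unvisited point from the points and values it has seen so far. A stochastic algorithm also uses a random seed that is independent of $f$. Two algorithms may have dependent seeds.

Run algorithms $a$ and $b$ on the same $f$, each for $m$ distinct evaluations, where $1\le m\le n$. Let $M_a$ and $M_b$ be the largest values they see. For $\delta>0$ define
$$W=P(M_a>M_b),\qquad L=P(M_b>M_a),$$
$$W_\delta=P(M_a\ge M_b+\delta),\qquad L_\delta=P(M_b\ge M_a+\delta).$$

We call the prior *independent* if the values $f(x)$ are independent with a common law $p$. The uniform prior is an example. We call it an *urn prior* if it is uniform over the functions that take each value $y$ a prescribed number $n_y$ of times. Every exchangeable prior is a mixture of urn priors.

**Theorem:** For any independent prior and any two algorithms, deterministic or stochastic,
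$$W\le 4L,\qquad\text{and}\qquad W_\delta\le 4m\,L_\delta\ \text{ for all }\delta>0. \tag{1}$$
For any exchangeable prior and any two such algorithms,
$$W\le 150L,\qquad\text{and}\qquad W_\delta\le 150m\,L_\delta\ \text{ for all }\delta>0. \tag{2}$$

The bounds are multiplicative, so they remain informative when almost every contest is a tie. In particular, the cost functions on which one deterministic algorithm finds a better value than another are at most four times as numerous as those on which it finds a worse one.

The constant 4 in $W\le4L$ cannot be replaced by 1.3, even for the uniform prior (Appendix B). The factor $m$ in the margin bounds is of the right order (Section 3).

### 2.1 Proof for deterministic algorithms

Throughout this subsection $a$ and $b$ are deterministic, and the prior is independent or an urn prior.

The idea is to regard "run $a$, then run $b$" and "run $b$, then run $a$" as two longer searches, and to apply NFL to them. This shows that each algorithm has equally many opportunities to improve on everything seen before. The remaining danger is that $b$ spends its opportunities on functions where it has already won. The main step shows that a constant fraction of them come before it has won.

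A *procedure* is a deterministic algorithm that may stop at a time depending on what it has seen. The event that a procedure has a given history is just the event that $f$ takes given values at given points. Conditionally on a history, the values at later new points are therefore independent draws from $p$, or draws without replacement from the rest of the urn. In particular, if a procedure always visits at least $t$ points, the law of its first $t$ values does not depend on the procedure. This is the NFL theorem. We need a stopped version.

**Lemma:** Suppose two procedures $g$ and $g'$ visit the same set of points on every $f$, and let $\tau$ be the size of that set. For every $t$ and every histogram $\vec c$,
$$\begin{aligned}&P(\tau>t,\ \text{the first $t$ values of $g$ have histogram }\vec c\,)\\ &\qquad=P(\tau>t,\ \text{the first $t$ values of $g'$ have histogram }\vec c\,).\end{aligned}\tag{3}$$

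**Proof:** We may assume $t<n$. Extend both procedures so that after stopping they visit the remaining points in one fixed order. By NFL, the first $t$ values of the two extensions are equally likely to have histogram $\vec c$. On the event $\tau\le t$, their first $t$ points form the same set. Subtracting the contribution of this event gives Eq. (3). QED.

Call a point *private* to an algorithm if that algorithm visits it and the other does not. Since the budgets are equal, $a$ and $b$ have the same number $k=k(f)$ of private points. Let $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$ be the values at the private points of $a$ and of $b$, in order of visit.

Let $ab$ be the procedure that runs $a$ and then runs $b$ from its beginning, looking up any value that is already known. It sees the $m$ values of $a$ followed by $\beta_1,\dots,\beta_k$. Define $ba$ in the same way. In either procedure, the first $m+s$ observations determine whether $k>s$.

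For real $\ell$ and integer $s\ge0$ put
$$G_s(\ell)=P(k>s,\ M_a\le\ell,\ \beta_1,\dots,\beta_s\le\ell),$$
$$H_s(\ell)=P(k>s,\ \beta_1,\dots,\beta_s\le M_a\le\ell).$$
Thus $H_s$ adds the requirement that $b$ has not yet won. Applying Eq. (3) to $ab$ and $ba$ gives
$$G_s(\ell)=P(k>s,\ M_b\le\ell,\ \alpha_1,\dots,\alpha_s\le\ell). \tag{4}$$

Let $\pi_s(h)$ be the probability that the next value is $h$, given a history of $m+s$ values that are all below $h$. This is $p(h)$ for an independent prior and $n_h/(n-m-s)$ for an urn prior. Since $k\le n-m$, sums over $s$ run over $0\le s<n-m$.

**Lemma:** For every $h\in\mathcal Y$ and $\ell<h$,
$$\sum_s\pi_s(h)\,G_s(\ell)\le C\sum_s\pi_s(h)\,H_s(\ell), \tag{5}$$
where $C=4$ for independent priors and $C=150$ for urn priors.

**Proof:** Urn priors are treated in Appendix A. Suppose the prior is independent, and let $u=\sum_{y\le\ell}p(y)$. We may assume $u>0$. Let $P'$ be the independent prior whose values have the law $p$ conditioned on being at most $\ell$. Write $E'$ for its expectation and $F$ for the distribution function of a single value under $P'$.

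Let $\sigma$ be the first index with $\beta_\sigma>M_a$, and put $\sigma=\infty$ if there is none. Comparing the probabilities of histories of length $m+s$ gives
$$G_s(\ell)=u^{m+s}P'(k>s),\qquad H_s(\ell)=u^{m+s}P'(k>s,\ \sigma>s).$$
The weights $u^{m+s}$ are nonincreasing. By summation by parts it is enough to compare the unweighted sums over $s<S$, for every $S\ge1$. With $\kappa=\min(k,S)$, the required inequality is
$$E'\kappa\le4\,E'\min(\kappa,\sigma). \tag{6}$$

Define $\Psi(j,v)=1+v+\dots+v^{j-1}$ for $v\in[0,1]$, with $\Psi(0,v)=0$. We estimate $E'\Psi(\kappa,F(M_a))$ from above using $ab$, and from below using $ba$.

*The upper estimate.* This step is a case of the standard decoupling inequality for maxima of tangent sequences [2], and we include its short proof. Condition on the run of $a$ and put $\lambda=1-F(M_a)$. If $\lambda=0$, then $\sigma=\infty$ almost surely and $\Psi(\kappa,1)=\min(\kappa,\sigma)$. Otherwise
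$$\Psi(\kappa,1-\lambda)\le\min(\kappa,1/\lambda)\le\min(\kappa,\sigma)+\lambda^{-1}\mathbf 1\{\sigma\le\kappa\}.$$
Each new value exceeds $M_a$ with conditional probability $\lambda$. Given the run of $a$, we therefore have
$$P'(\sigma\le\kappa)=\lambda\sum_{s\ge0}P'(\min(\kappa,\sigma)>s)=\lambda\,E'\min(\kappa,\sigma).$$
Averaging over the run of $a$ gives
$$E'\Psi(\kappa,F(M_a))\le2\,E'\min(\kappa,\sigma). \tag{7}$$

*The lower estimate.* Let $V_0=0$ and $V_s=\max_{i\le s}F(\alpha_i)$, so that $V_\kappa\le F(M_a)$. Condition on a history of $ba$ of length $m+s$ for which $\kappa>s$ and $V_s=v$. For $0\le t\le 1$, the next value satisfies $F(\alpha_{s+1})>t$ with probability at least $1-t$. Hence the conditional expectation of $\Psi(s+1,V_{s+1})-\Psi(s,V_s)$ is at least
$$\Delta=v^s+\int_v^1(1-t)\sum_{j=1}^s j\,t^{j-1}\,dt=v^s+\int_v^1\Big(\sum_{j=0}^{s-1}t^j-s\,t^s\Big)dt.$$

We claim that $\Delta\ge1/2$. For $s=0$ we have $\Delta=1$. For $s\ge1$, the inequality of the arithmetic and geometric means gives $\sum_{j<s}t^j\ge s\,t^{(s-1)/2}$. Put $\theta=s/(s+1)$ and $z=v^{(s+1)/2}$. Integrating,
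$$\Delta\ge z^{2\theta}+\theta(1-z)^2.$$
Since $\theta\ge1/2$, the function $z^{2\theta}$ lies above its tangent at $z=1/2$. With $\xi=4^{-\theta}$, this gives
$$\begin{aligned}\Delta&\ge\xi(1+2\theta)-4\theta\xi(1-z)+\theta(1-z)^2\\&\ge\xi(1+2\theta)-4\theta\xi^2\\&=\tfrac12+\tfrac12(1-2\xi)(4\theta\xi-1).\end{aligned}$$
Here $2\xi\le1$. Also $4\theta\xi\ge1$, because the convex function $4^\theta$ agrees with $4\theta$ at both ends of $[1/2,1]$. This proves the claim.

Summing the increments over $s<\kappa$ yields
$$E'\Psi(\kappa,F(M_a))\ge E'\Psi(\kappa,V_\kappa)\ge\tfrac12E'\kappa.$$
Together with Eq. (7), this proves Eq. (6). QED.

To finish the proof of the theorem, define
$$\rho_\delta=\sum_{h\in\mathcal Y}\sum_s\pi_s(h)\,G_s(h-\delta).$$
The events
$$\{k>s,\ \beta_1,\dots,\beta_s\le M_a\le h-\delta,\ \beta_{s+1}=h\}$$
are disjoint as $(s,h)$ varies, since they specify the index and the value of the first $\beta_i$ above $M_a$. Each implies $M_b\ge M_a+\delta$ and has probability $\pi_s(h)H_s(h-\delta)$. So Eq. (5) gives
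$$\rho_\delta\le C\,L_\delta. \tag{8}$$

Now suppose $M_a=h\ge M_b+\delta$. Then $h$ occurs among the $\alpha_i$. Let $\alpha_{s+1}$ be the first of them to exceed $h-\delta$. The event in Eq. (4) holds with $\ell=h-\delta$, and one of the at most $m$ remaining values of $ba$ equals $h$. Given the first $m+s$ observations, each of those values exists and equals $h$ with probability at most $\pi_s(h)$. Therefore $W_\delta\le m\rho_\delta\le CmL_\delta$.

Finally, take $\delta$ smaller than every gap in $\mathcal Y$, so that $L_\delta=L$. If $M_a>M_b$, let $\alpha_{s+1}=h$ be the first $\alpha_i$ above $M_b$. The event in Eq. (4) again holds with $\ell=h-\delta$, and this time the very next value is $h$. Therefore $W\le\rho_\delta\le CL$.

### 2.2 More general priors and algorithms

The inequalities just proved are linear in the prior, so they pass from urn priors to all exchangeable priors.

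For stochastic algorithms, condition on both seeds. This leaves the prior unchanged and makes both algorithms deterministic. Averaging over the seeds completes the proof of Eqs. (1) and (2). The same argument applies to the upper bounds of the next section.

## 3 The odds of winning by a given margin

In this section the prior is uniform, $\mathcal Y=\{1,\dots,q\}$, and $\delta$ is an integer with $1\le\delta<q$. We assume $m\ge2$ and $n\ge2m$. Let $R$ be the least number such that $W_\delta\le R\,L_\delta$ for every pair of algorithms. We will compare $R$ with
$$K_m=1+(\delta-1)\left[1-(1-1/q)^{m-1}\right].$$

We begin with a construction. Both algorithms first visit a point $x_0$. Unless $f(x_0)=q-\delta$, they continue identically. If $f(x_0)=q-\delta$, they use two more points $x_a,x_b$ and two sets $U,U'$ of $m-2$ points each, all disjoint:

i) Algorithm $b$ visits $x_b$ and then $U$.

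ii) Algorithm $a$ visits $x_a$. It then visits $U$ if $f(x_a)\le q-\delta$, and $U'$ otherwise.

So $a$ copies its rival for as long as it could still lose by $\delta$, and searches elsewhere once it cannot.

A margin of $\delta$ occurs only if $f(x_0)=q-\delta$, the loser's other $m-1$ values are at most $q-\delta$, and the winner finds $q$. The first two conditions have joint probability $q^{-1}(1-\delta/q)^{m-1}$, whichever algorithm is the loser.

Given these conditions for $a$, the only private point of $b$ is $x_b$, so $b$ finds $q$ with probability $1/q$. Given them for $b$, algorithm $a$ finds $q$ with probability
$$\frac1q+\frac{\delta-1}{q}\left[1-(1-1/q)^{m-2}\right]=\frac{K_{m-1}}q.$$
Hence $R\ge K_{m-1}$. Note that $K_m-K_{m-1}\le(\delta-1)/q<1$.

When $\delta=q-1$, the loser's best value is necessarily $q-\delta=1$, so $x_0$ is not needed. Omitting it and taking $|U|=|U'|=m-1$ gives $R\ge K_m$.

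Next we show that no pair of algorithms does much better. By Section 2.2 we may take them to be deterministic. For $\delta<h\le q$ put
$$g_h=\frac1q\sum_sG_s(h-\delta),$$
so that $\rho_\delta=\sum_hg_h$.

Suppose $M_a=h\ge M_b+\delta$, and again let $\alpha_{s+1}$ be the first private value of $a$ above $h-\delta$. There are two possibilities. Either $\alpha_{s+1}=h$, or $\alpha_{s+1}$ is one of the $\delta-1$ values strictly between $h-\delta$ and $h$. In the second case, the first later private value that is at least $h$ must equal $h$, and there are at most $m-1$ later private values. By Eq. (4),
$$W_\delta\le\sum_hK(h)\,g_h,\qquad\text{where}\quad K(h)=1+\frac{\delta-1}{q}\sum_{i=0}^{m-2}\Big(\frac{h-1}{q}\Big)^i. \tag{9}$$
We always have $K(h)\le K(q)=K_m$. For $h\le q-\delta$, summing the full geometric series also gives
$$K(h)\le1+\frac{\delta-1}{q-h+1}<2.$$

For the remaining values of $h$ we can avoid the constant in Eq. (8). The events
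$$\{k>s,\ M_a\le h-\delta,\ \beta_1,\dots,\beta_s\le h-\delta,\ \beta_{s+1}=h\},\qquad h>q-\delta,$$
are disjoint, since they specify the index and the value of the first $\beta_i$ above $q-\delta$. Each implies $M_b\ge M_a+\delta$. Thus
$$\rho^*:=\sum_{h>q-\delta}g_h\le L_\delta.$$
Write $K'=\min(K_m,2)$. Equations (8) and (9) give
$$W_\delta\le(K_m-K')\rho^*+K'\rho_\delta\le(K_m+3K')L_\delta.$$
If $2\delta\ge q$, every $h>\delta$ exceeds $q-\delta$. Then $\rho_\delta=\rho^*$, and so $W_\delta\le K_mL_\delta$. We have proved:

**Theorem:** For the uniform prior with $\mathcal Y=\{1,\dots,q\}$, and for $m\ge2$, $n\ge2m$ and any integer $1\le\delta<q$,
$$K_m-1<K_{m-1}\le R\le K_m+3\min(K_m,2)\le K_m+6. \tag{10}$$
If $\delta\ge q/2$ then $R\le K_m$, and if $\delta=q-1$ then $R=K_m$.

Thus the largest odds are about $m\delta/q$ when $m\ll q$ and $m\delta/q$ is large. They are about $\delta$ when $m\gg q$ and $\delta$ is large. With $\delta=q-1$ and $q\to\infty$ we get $R\to m$, so the margin bounds in Eqs. (1) and (2) are optimal up to their constants.

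## 4 Performance measures without minimax distinctions

Let $Q$ be a real function of the histogram of the $m$ observed values. Write $Q_a(f)$ for its value when a deterministic algorithm $a$ is run on $f$. Following [7], there is a head-to-head minimax distinction between $a$ and $b$ if some number occurs as $Q_a(f)-Q_b(f)$ but never as $Q_b(f)-Q_a(f)$. Here $f$ ranges over all of $\mathcal Y^{\mathcal X}$.

Equation (2) already shows that on any set of functions closed under permutations, the largest margin by which $a$ beats $b$ in best value equals the largest margin by which $b$ beats $a$. On the set of all functions, a direct argument reverses every individual outcome.

**Theorem:** Let $a$ and $b$ be deterministic. If $(M_a,M_b)=(h,\ell)$ on some function, then $(M_a,M_b)=(\ell,h)$ on some function. In particular, the best value admits no head-to-head minimax distinctions between deterministic algorithms.

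**Proof:** We may assume $h>\ell$. Let $f$ be the given function and let $B$ be the set that $b$ visits on it. Since $a$ finds $h$, it visits a point outside $B$.

Let $f'$ equal $f$ on $B$ and $\ell$ elsewhere. The run of $b$ is unchanged. The run of $a$ is unchanged until it first leaves $B$, at which point it sees $\ell$. No value of $f'$ exceeds $\ell$, so $M_a=\ell$ on $f'$. Moreover, the set $A'$ that $a$ visits on $f'$ differs from $B$. Both sets have $m$ points, so $B$ contains a point outside $A'$.

Let $f''$ equal $f'$ on $A'$ and $h$ elsewhere. Algorithm $a$ runs as it did on $f'$. So does $b$, until it first leaves $A'$ and sees $h$. Hence $(M_a,M_b)=(\ell,h)$ on $f''$. QED.

For stochastic algorithms, the definition in [7] averages over the seed before the comparison is made, and in that sense distinctions do exist. Take $\mathcal Y=\{0,1\}$, $m=2$ and $n\ge4$. Random search can lead a fixed pair of points by $1-1/\binom n2$ in expected best value, while the fixed pair can lead by at most $1-2/n$. The probabilities in Sections 2 and 3 compare actual runs, and are unaffected.

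We now show how special the best value is. Let $y_{(1)}\le\dots\le y_{(m)}$ be the observed values in increasing order, and consider
$$Q=\sum_{i=1}^mw_i\,y_{(i)},\qquad w_i\ge0. \tag{11}$$
This family includes the mean, the median, trimmed means, and the average of the best few values.

**Theorem:** Suppose $|\mathcal Y|\ge3$, $m\ge2$ and $n\ge m+2$. A measure of the form (11) admits no head-to-head minimax distinctions between deterministic algorithms if and only if it is a multiple of $y_{(m)}$ or of $y_{(1)}$. For every other such measure there are deterministic $a$ and $b$ with
$$\max_f\,[Q_a(f)-Q_b(f)]>\max_f\,[Q_b(f)-Q_a(f)]. \tag{12}$$

**Proof:** The preceding theorem covers $y_{(m)}$, and changing signs covers $y_{(1)}$. Suppose $Q$ is a multiple of neither. Let $y_-$ and $y_+$ be the least and greatest elements of $\mathcal Y$, and let $y_0$ be any other element.

We first find a list $Z$ of $m-2$ values such that
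$$Q(Z,y_-,y_-)<Q(Z,y_-,y_+)<Q(Z,y_+,y_+). \tag{13}$$
Raising an observed value lowers no order statistic. So it is enough that each step in Eq. (13) raises an order statistic of positive weight.

If $w_i>0$ for some $1<i<m$, let $Z$ consist of $i-2$ copies of $y_-$, one copy of $y_0$, and $m-i-1$ copies of $y_+$. Then $y_{(i)}$ takes the values $y_-,y_0,y_+$ in turn. Otherwise $w_1$ and $w_m$ are both positive, and we let $Z$ consist of copies of $y_0$. The first step then raises the maximum and the second raises the minimum.

Call the three numbers in Eq. (13) $Q_-<Q_0<Q_+$. Both algorithms begin with the same $m-2$ points, and continue identically unless the values there form the list $Z$. If they do, the algorithms use four further points:

i) Algorithm $a$ visits $x_1$. It then visits $x_3$ if $f(x_1)=y_+$, and $x_2$ otherwise.

ii) Algorithm $b$ visits $x_2$. It then visits $x_4$ if $f(x_2)=y_-$, and $x_1$ otherwise.

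If neither equality holds, the algorithms visit the same set and tie. If only $f(x_1)=y_+$ holds, both visit $x_1$, so both scores lie in $[Q_0,Q_+]$. If only $f(x_2)=y_-$ holds, both visit $x_2$, so both scores lie in $[Q_-,Q_0]$. If both hold, then $Q_a\ge Q_0\ge Q_b$.

Thus $b$ never leads by more than $\max(Q_+-Q_0,\,Q_0-Q_-)$. But $a$ leads by the larger amount $Q_+-Q_-$ when $f(x_1)=f(x_3)=y_+$ and $f(x_2)=f(x_4)=y_-$. QED.

For all these other measures, then, there is a margin at which the odds under the uniform prior are infinite. The margin bound in Eq. (1) has no analogue for them, whatever factor is allowed.

## 5 Discussion and Future Work

### 5.1 Discussion

The NFL theorem concerns one algorithm at a time. It constrains pairs because two algorithms run in succession form another algorithm, and the two orders of succession end with the same data.

For the best value this constraint is strong. If $b$ has many private points, then so does $a$, and those points tend to set a standard that $b$ needs a comparable number of tries to beat. Equation (6) makes this precise even when each algorithm adapts its overlap with the other to what it has seen.

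Adaptive overlap still gives some advantage. An algorithm can copy its rival while its own results are poor and search elsewhere once they are good. By Eq. (10), under the uniform prior one such decision is enough to come within an additive constant of the best odds at any given margin.

### 5.2 Future work

We have not determined the best constant in $W\le CL$. It lies between 1.3 and 4 for independent priors, and between 1.3 and 150 for exchangeable priors. We do not know whether the two constants are equal.

The classification in Section 4 covers only the measures (11). Its construction applies to any monotone measure that satisfies Eq. (13) for some $Z$, but a classification of all measures remains open. It would also be useful to know how the largest odds of a plain win grow with $r$ when algorithms are judged by their $r$-th best value.

## A Proof related to urn priors

We prove Eq. (5) with $C=150$. There are two new difficulties. The urn may contain too few values at most $\ell$ to complete both runs. Also, one algorithm may remove the good values before the other can draw them. We deal with both through Eq. (3).

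**1) Labelling the urn.** We may assume $n_h>0$. Regard the urn as $n$ distinct balls, ranked strictly in a way consistent with their values and placed on $\mathcal X$ by a uniformly random bijection. This is itself an urn prior, with balls as values. So Eq. (3) applies to sets of balls, and to procedures that can tell balls apart.

Call a ball *low* if its value is at most $\ell$, and let there be $m+N$ low balls. If $N<0$, every $G_s(\ell)$ vanishes, so assume $N\ge0$. Since $h>\ell$ and $n_h>0$, we have $N\le n-m-1$.

**2) Drawing only low balls.** Let $P_{ab}$ describe the experiment in which the new points of $ab$ are given balls drawn without replacement from the low balls alone. Define $P_{ba}$ likewise. We use these experiments only for their first $m+N$ draws, and we never couple them.

For $0\le s\le N$, the probability under $P$ of a history of $m+s$ low balls is its probability in the corresponding experiment times
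$$\omega_s=\prod_{i=0}^{m+s-1}\frac{m+N-i}{n-i}.$$

Let $\sigma$ now be the first index at which a private ball of $b$ outranks all the balls of $a$, with $\sigma=\infty$ if there is none. For $0\le s\le N$ put
$$\gamma_s=P_{ab}(k>s)=P_{ba}(k>s),\qquad\eta_s=P_{ab}(k>s,\ \sigma>s).$$
The two expressions for $\gamma_s$ agree by Eq. (3). We have $G_s(\ell)=\omega_s\gamma_s$ and $H_s(\ell)\ge\omega_s\eta_s$. For $s>N$ we have $G_s(\ell)=0$.

**3) Reduction to short sums.** The weights $\pi_s(h)\omega_s$ are nonincreasing on $0\le s\le N$, since consecutive weights have ratio $(N-s)/(n-m-s-1)\le1$. By summation by parts it is enough to prove $\Gamma(S)\le150\,\Theta(S)$ for $1\le S\le N+1$, where
$$\Gamma(S)=\sum_{s<S}\gamma_s,\qquad\Theta(S)=\sum_{s<S}\eta_s.$$
Let $S_0=\lfloor N/3\rfloor+1$. Since $\gamma_s$ is nonincreasing and $N+1\le3S_0$, we have $\Gamma(N+1)\le3\Gamma(S_0)$. Both $\Gamma$ and $\Theta$ are nondecreasing, so it is enough to show
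$$\Gamma(S)\le50\,\Theta(S)\qquad\text{for }1\le S\le S_0. \tag{14}$$
The case $S=1$ holds because $\gamma_0=\eta_0$. Fix $2\le S\le S_0$, so that $S-1\le N/3$.

**4) The inequality to be summed.** In the experiment $P_{ab}$, let $J$ be the number of low balls that outrank all the balls of $a$. For $1\le s<S$ and $0\le i<S$ define
$$z_{i,s}=P_{ab}(k>i,\ J<4N/s).$$
We will show that, with $r=\lfloor s/2\rfloor$,
$$\gamma_s\le z_{s,s}+z_{r,s}+e^{-2}\gamma_r+\frac{6\,\Gamma(S)}{5N}. \tag{15}$$

Let $t=\lceil4N/s\rceil$. Since $J$ is an integer, $J<4N/s$ is equivalent to $J<t$. If $t>N$ this always holds, so $\gamma_s=z_{s,s}$ and Eq. (15) follows. Otherwise let $T$ be the set of the $t$ highest-ranked low balls. Then $J<t$ says that $a$ draws a ball of $T$, so
$$\gamma_s-z_{s,s}=P_{ab}(k>s,\ a\text{ draws no ball of }T). \tag{16}$$

**5) Changing the order.** Let $a^*$ be the procedure that runs $a$ but stops as soon as it draws a ball of $T$. The procedures $a^*b$ and $ba^*$ always visit the same set. By Eq. (3), they have the same probability under $P$ of visiting more than $m+s$ points with the first $m+s$ balls all low.

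This event holds for $a^*b$ whenever it holds for $ab$ and $a$ draws no ball of $T$. If it holds for $ba^*$, then $a^*$ did not stop at any of its first $s$ private points. In that case the event also holds for $ba$, and the first $s$ private balls of $a$ lie outside $T$. Dividing by $\omega_s$ and using Eq. (16), we obtain
$$\gamma_s-z_{s,s}\le P_{ba}(k>s,\ \text{the first $s$ private balls of $a$ lie outside }T). \tag{17}$$

**6) Allowing for depletion.** In either experiment, let $\phi$ be the fraction of $T$ that appears among the first $m+r$ draws. Condition on a history of $ba$ of that length with $k>r$. At most $N$ low balls remain, and $t(1-\phi)$ of them lie in $T$. Since $t(s-r)\ge2N$, the probability that the next $s-r$ draws all miss $T$ is at most
$$\Big(1-\frac{t(1-\phi)}N\Big)^{s-r}\le e^{-2(1-\phi)}\le e^{-2}+\phi.$$
The last step uses convexity in $\phi$. So the right side of Eq. (17) is at most
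$$e^{-2}\gamma_r+E_{ba}\big[\phi\,\mathbf 1\{k>r\}\big].$$

The fraction $\phi$ depends only on the set of balls drawn. By Eq. (3), we may therefore replace $E_{ba}$ by $E_{ab}$. In the order $ab$,
$$\phi\le\mathbf 1\{J<t\}+\frac1t\,\#\{i\le r:\text{ the $i$-th private ball of $b$ lies in }T\}.$$
The $i$-th private ball of $b$ exists and lies in $T$ with probability at most $\gamma_{i-1}\,t/(N-i+1)$. Since $r\le N/6$,
$$E_{ab}\big[\phi\,\mathbf 1\{k>r\}\big]\le z_{r,s}+\frac{6\,\Gamma(S)}{5N}.$$
This proves Eq. (15).

**7) Bounding the terms $z_{i,s}$.** Splitting according to whether $\sigma>i$ gives
$$z_{i,s}\le\eta_i+\epsilon_s,\qquad\text{where }\epsilon_s=P_{ab}(\sigma<S,\ J<4N/s).$$
If $\sigma<S$, then $J\ge1$, and at most $4N/J$ positive integers $s$ satisfy $J<4N/s$. Given a history of $ab$ of length $m+i$ with $k>i$ and $\sigma>i$, all $J$ higher-ranked low balls remain undrawn. So $\sigma=i+1$ with conditional probability $J/(N-i)$. Hence
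$$\sum_{s=1}^{S-1}\epsilon_s\le E_{ab}\Big[\frac{4N}{J}\,;\ \sigma<S\Big]\le\sum_{i=0}^{S-2}\frac{4N}{N-i}\,\eta_i\le6\,\Theta(S).$$

**8) Summation.** Sum Eq. (15) over $1\le s<S$ and add $\gamma_0=\eta_0$. Each value of $r$ occurs at most twice, and there are at most $N/3$ values of $s$. Therefore
$$\Gamma(S)\le(1+6)\,\Theta(S)+(2+6)\,\Theta(S)+\Big(2e^{-2}+\frac25\Big)\Gamma(S).$$
Since $2e^{-2}+2/5<0.7$, we get $0.3\,\Gamma(S)\le15\,\Theta(S)$. This is Eq. (14). QED.

## B Proof related to the constant in Eq. (1)

We construct deterministic algorithms with $W>1.3\,L$ under a uniform prior.

Take $m>3$ and $2m$ points $x_1,\dots,x_m,x_1',\dots,x_m'$. For the moment let their values be independent and uniform on $[0,1]$, and put $v=1-3/m$.

Algorithm $b$ visits $x_1,\dots,x_m$. Algorithm $a$ visits $x_1',x_2',\dots$ until it sees a value above $v$ or exhausts its budget. It spends any remaining evaluations on $x_1,x_2,\dots$.

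Suppose $a$ first sees a value $y>v$ at step $s$. This has density $v^{s-1}$ in $y$. Then $a$ wins with probability $y^m$. It loses exactly when the best value of $b$ exceeds $y$ and lies at one of the $s$ points that $a$ omits, which has probability $(s/m)(1-y^m)$.

If $a$ never sees a value above $v$, the two runs are disjoint. This case contributes $v^{2m}/2$ to $W$ and $v^m-v^{2m}/2$ to $L$. Thus
$$W=\Big(\sum_{s=1}^mv^{s-1}\Big)\int_v^1y^m\,dy+\frac{v^{2m}}2,$$
$$L=\Big(\sum_{s=1}^m\frac sm\,v^{s-1}\Big)\int_v^1(1-y^m)\,dy+v^m-\frac{v^{2m}}2.$$
As $m\to\infty$,
$$W\to\frac{(1-e^{-3})^2}{3}+\frac{e^{-6}}2>0.302,$$
$$L\to\frac{(1-4e^{-3})(2+e^{-3})}{9}+e^{-3}-\frac{e^{-6}}2<0.231.$$
So $W>1.3\,L$ for all large $m$.

Fix such an $m$, let $q$ be a multiple of $m$, and replace each value $y$ by $\lceil qy\rceil$. The prior becomes uniform on functions into $\{1,\dots,q\}$. The test $y>v$ becomes $\lceil qy\rceil>qv$, so both runs are unchanged. The outcome of the contest can change only if two of the $2m$ rounded values coincide, and the probability of this tends to zero as $q\to\infty$. Hence $W>1.3\,L$ for all sufficiently large such $q$. QED.
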